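# Approximating the Horizonless Count: Almost Matrix Multiplication Time for Unambiguous Grammars, and a Lower Bound for Every Nonregular Constraint

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steering a language model with a hidden Markov surrogate requires the *horizonless count*, the probability that the surrogate emits a string of the constraint, of any length. For a nested constraint this count comes from a quadratic matrix equation. If every hidden state ends the string with probability at least $\varepsilon$, iteration can need about $1/\varepsilon$ rounds of matrix products, so the horizon returns as the number of rounds. Newton's method avoids this but works with a Jacobian of cubic size. We remove both costs. For every fixed unambiguous context-free constraint and an $h$-state surrogate, a randomised algorithm finds the count to additive error $\delta$ in $h^{\omega+o(1)}\operatorname{polylog}(1/\varepsilon\delta)$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. We also prove a converse for every nonregular language, context-free or not. It holds for infinitely many $h$, with $\varepsilon$ and $\delta$ inverse polynomial in $h$. Counting triangles in a graph on $\Theta(h)$ vertices reduces nonuniformly to the count, and any algorithm that sees the surrogate only through matrix–vector products needs $\Omega(h)$ of them. A regular constraint needs only $h^{o(1)}$ such products, so this gap characterises the regular languages.

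## 1 INTRODUCTION

A decoder that must respect a format has to know how likely each candidate token is to lead to a valid text. Ctrl-G estimates this *lookahead* with a hidden Markov surrogate, for regular constraints and a capped length (Zhang et al., 2024). Anonymous (2026) extends the approach to constraints with a stack and removes the cap. That decoder rests on one matrix, the *summary* $\mathbf W$, which is the least nonnegative solution of

$$\mathbf W=I+T\mathbf W+\sum_{\gamma}C_\gamma\mathbf WR_\gamma\mathbf W. \tag{1}$$

The matrices are indexed by the $m$ joint states of the surrogate and the automaton, and the sum runs over $p$ stack symbols. Equations of this kind also give the termination probabilities of probabilistic pushdown systems (Esparza et al., 2006; Etessami & Yannakakis, 2009).

The horizon is still present in the cost of solving equation 1. When every state ends the string with probability at least $\varepsilon$, Anonymous (2026) obtains error $\delta$ from $O(\varepsilon^{-1}\log(1/\delta))$ rounds of iteration. But $1/\varepsilon$ is at least the expected length of the text, and it is much larger if some state almost never stops. Newton's method takes few steps, each of which solves a linear system in $m^2$ unknowns. Almost linear time solvers exist for such systems (Cohen et al., 2017; Ahmadinejad et al., 2019). They read the system explicitly, and on dense instances it has order $pm^3$ entries even when partial products get their own unknowns (Tab. 1).

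| method | arithmetic operations |
|---|---|
| iteration (Anonymous, 2026) | $p\,m^{\omega+o(1)}\,\varepsilon^{-1}\log(1/\delta)$ |
| Newton, dense solves (Etessami & Yannakakis, 2009) | $m^{2\omega+o(1)}$ per linear solve |
| Newton, with the solver of Ahmadinejad et al. (2019) | at least order $pm^3$, to read the system |
| **this paper** (randomised) | $p\,m^{\omega+o(1)}\operatorname{polylog}(1/\varepsilon\delta)$ |

Table 1: Offline cost on dense instances, for additive error $\delta$. It is known that $\omega<2.38$, and a recent preprint gives $\omega\le 9/4$ (OpenAI, 2026).

We show that the whole solve costs as much as one round, up to a factor subpolynomial in $m$ and polylogarithmic in $1/\varepsilon\delta$ (Theorem 3.1). The method covers every unambiguous grammar, and hence every deterministic context-free constraint. It runs Newton's method without writing down the Jacobian.

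We then ask whether some constraint beyond finite automata could avoid matrix products. Every nonregular language turns out to contain a copy of triangle counting, at infinitely many sizes (Theorem 4.1). The same construction gives an unconditional separation. At inverse polynomial $\varepsilon$ and $\delta$, a language is regular exactly when its count can be found with $o(h)$ forward and backward steps of the surrogate (Corollary 4.3). The closest results we know concern Boolean problems. Jančar & Šíma (2021) reduce $\{0^n1^n\}$ to every nonregular deterministic context-free language, and Koutris & Deep (2023) study how the cost of context-free reachability depends on the grammar. Our lower bound assumes nothing about the language except that it is not regular.

## 2 PRELIMINARIES

**The surrogate and its count.** A surrogate over a finite alphabet $\Sigma$ has $h$ hidden states, an initial distribution $f$, and a nonnegative $h\times h$ matrix $M_a$ for each token. The entry $M_a(z,z')$ is the probability of emitting $a$ and moving from $z$ to $z'$. The remaining mass $\mathbf e=\mathbf 1-\sum_aM_a\mathbf 1$ ends the string, and we assume $\mathbf e\ge\varepsilon\mathbf 1$ for a known $\varepsilon>0$. Write $M_w$ for the product of the matrices along a word $w$. The horizonless count of a constraint $\alpha\subseteq\Sigma^*$ is

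$$\boxed{Z(\alpha)=\sum_{w\in\alpha}f^\top M_w\,\mathbf e.}$$

**Nested constraints.** Take a deterministic nested-word automaton (Alur & Madhusudan, 2009) with $s$ states and $p\ge1$ stack symbols, and put $m=hs$. The $m\times m$ matrices $T$, $C_\gamma$ and $R_\gamma$ hold the probabilities of an internal token, a push of $\gamma$ and a pop of $\gamma$. They are nonnegative, and determinism gives

$$\Big(T+\sum_{\gamma'}C_{\gamma'}+R_\gamma\Big)\mathbf 1\le(1-\varepsilon)\mathbf 1\quad\text{for every }\gamma. \tag{2}$$

Let $\mathbf e_F$ hold the end probabilities of the accepting joint states, and zero elsewhere. Anonymous (2026) shows that the lookahead at the stack $\gamma_1\cdots\gamma_k$ is the vector

$$\beta=\mathbf WR_{\gamma_k}\cdots\mathbf WR_{\gamma_1}\mathbf W\mathbf e_F. \tag{3}$$

The row sums of $\mathbf WR_\gamma$ and the entries of $\mathbf W\mathbf e_F$ are probabilities, so they are at most 1.

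**Cost.** We count arithmetic operations and comparisons on real numbers, and uniform random draws. A *step* of the surrogate is one product of some $M_a$ or $M_a^\top$ with a vector. Inequalities are entrywise, and $\|\cdot\|$ is the maximum norm or its operator norm. Throughout, $0<\delta<1/2$.

## 3 THE ALGORITHM

**Theorem 3.1 (the count in almost matrix multiplication time).** *Suppose every hidden state ends the string with probability at least $\varepsilon$. Each of the following can be done with success probability at least $1-\delta$.*

*(a) Given nonnegative $T,C_\gamma,R_\gamma$ satisfying equation 2, compute $\widetilde{\mathbf W}$ with $\max(0,\mathbf W-\delta)\le\widetilde{\mathbf W}\le\mathbf W$ in $p\,m^{\omega+o(1)}\operatorname{polylog}(1/\varepsilon\delta)$ operations.*

*(b) Given an unambiguous grammar for $\alpha$ in Chomsky normal form with $g$ rules, compute $Z(\alpha)$ to additive error $\delta$ in $g^{1+o(1)}h^{\omega+o(1)}\operatorname{polylog}(1/\varepsilon\delta)$ operations.* (Proof: App. A.)

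**Multiplying by the Jacobian costs one round.** Write equation 1 as $\mathbf W=F(\mathbf W)$. The Jacobian at $X$ acts on a matrix $V$ by

$$F'(X)V=TV+\sum_\gamma\big(C_\gamma VR_\gamma X+C_\gamma XR_\gamma V\big).$$

This map and its transpose each take $O(p)$ matrix products. For general linear systems such access does not remove the polynomial dependence on the condition number (Dereziński et al., 2026). Our Jacobian, however, is nonnegative.

**Proposition 3.2 (nonnegative systems from products).** *Let $J\ge0$ be $N\times N$, and let the entries of $\sum_{k\ge0}J^k$ sum to at most a known $H$. With probability $1-\xi$, the vector $(I-J)^{-1}b$ can be found within $\delta\|b\|$ using $q=N^{o(1)}\operatorname{polylog}(H/\delta\xi)$ products with $J$ or $J^\top$ and $O(Nq)$ further operations.* (Proof: App. B.)

After a diagonal scaling, $J$ describes a random walk. Suppose we can multiply by the walk run for $t$ steps. A few slow products with the walk run for $kt$ steps give sparse samples of all its rows at once. Those samples then act as a preconditioner, so each later product with the longer walk needs only polylogarithmically many products with the shorter one. Repeating this reaches any polynomial horizon, and contracting heavy edges handles the longer ones.

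The ingredients have a history. The recursion over time scales and the contraction follow Cohen et al. (2017), and the scaling follows Ahmadinejad et al. (2019), both for explicit matrices. Sampled corrections to exact residuals appear in Sidford et al. (2018), and their reuse across solves in Jin et al. (2025). Jambulapati et al. (2023) recover preconditioners for symmetric systems from products, in time quadratic in the dimension. App. B proves the form we need in full.

**Slack makes Newton's method converge.** Say that a map $F$ has *slack* $\kappa\ge2$ if some $Y$ satisfies $0\le Y\le\kappa\mathbf 1$ and $F(Y)\le Y-\kappa^{-1}\mathbf 1$. The algorithm needs $\kappa$ but never $Y$.

**Proposition 3.3 (Newton's method with slack).** *Let $F:\mathbb R^N\to\mathbb R^N$ have degree at most 2, nonnegative coefficients and slack $\kappa$. Then $F$ has a least nonnegative fixed point $W$. If its linear solves succeed, Algorithm 1 returns $X$ with $\max(0,W-\delta)\le X\le W$. Every system it solves satisfies Proposition 3.2 with $H=N\kappa^2$.* (Proof: App. A.)

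**Algorithm 1** The horizonless solve.

1. Set $X\leftarrow0$ and $\zeta\leftarrow\delta/(8\kappa^2)$.
2. Repeat $\lceil\log_2(2\kappa^3/\delta)\rceil$ times:
   - Find $V$ within $\zeta$ of $(I-F'(X))^{-1}(F(X)-X)$ by Proposition 3.2.
   - Set $X\leftarrow\max(0,\,X+V-\zeta)$.
3. Return $X$.

The end probability supplies the slack. A surrogate that loses mass $\varepsilon$ at each token still has finite sums after a small constant is added to every equation. For equation 1 this gives $\kappa=4m/\varepsilon$.

### 3.1 From the summary to the lookahead

**Corollary 3.4 (error of the lookahead).** *Let $\tilde\beta$ be equation 3 with $\widetilde{\mathbf W}$ in place of $\mathbf W$. At depth $k$ we have $0\le\beta-\tilde\beta\le(k+1)m\delta$. If every nonzero entry of $\mathbf W$ is at least $w$, then also $\tilde\beta\ge(1-(k+1)\delta/w)\,\beta$.* (Proof: App. A.)

Relative accuracy therefore costs a further factor polylogarithmic in $k/w$. For example, fix the automaton and let every entry of every $M_a$ be at least $\pi>0$. Each nonzero entry of $\mathbf W$ then includes a well-matched word of bounded length, so $w\ge\pi^{O(1)}$.

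A bound on the length can also replace the bound on the end probability. Given any surrogate, multiply each $M_a$ by $1-\delta/n$ and keep $\mathbf e$ in the formula for $Z$. The matrices now lose mass at least $\delta/n$ per token, which is all the proofs use. The count falls by at most $\delta$ plus the probability of exceeding $n$ tokens, and the cost is polylogarithmic in $n$.

## 4 A LOWER BOUND FOR EVERY NONREGULAR CONSTRAINT

For a fixed regular constraint, the count needs only the vector $(I-T)^{-1}\mathbf e_F$. Directed Laplacian solvers find it in $h^{2+o(1)}\operatorname{polylog}(1/\varepsilon\delta)$ operations (Cohen et al., 2017), almost linear in the size of the surrogate. Every other language meets two obstacles.

**Theorem 4.1 (lower bound).** *Fix any nonregular $\alpha\subseteq\Sigma^*$. There are infinitely many $h$, each with an integer $n=\Theta(h)$, for which the following hold on $h$-state surrogates with $\varepsilon=\delta=h^{-10}$.*

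*(a) Suppose a randomised algorithm is given $f$ and $\mathbf e$, accesses the matrices $M_a$ only through steps, and finds $Z(\alpha)$ within $\delta$ with probability $2/3$. Then it takes at least $n-1$ steps in the worst case.*

*(b) The number of triangles in an $n$-vertex graph can be found from two such approximations and $O(n^2)$ further operations. The reduction uses $O(n^2)$ constants that depend only on $\alpha$ and $n$.* (Proof: App. C.)

An exponent below $\omega$ for even one nonregular constraint would thus give one for triangle counting, nonuniformly and at infinitely many sizes. We know of no such algorithm. For arithmetic circuits, the weighted triangle count $\operatorname{tr}(ABC)$ has exponent exactly $\omega$ (Baur & Strassen, 1983).

**A nonregular language can close a cycle.** A surrogate can follow a path of three edges in a graph, but it forgets where the path began. The constraint has to check that the path returns there. So the surrogate should name the first vertex by a prefix and the last by a suffix, and the language should compare the two. Infinitely many Myhill–Nerode classes are not enough for this. The surrogate must spell $n$ names with $O(n)$ states, and the comparison must be numerically stable. The following lemma gives both.

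**Lemma 4.2 (stable blocks on small trees).** *Let $\alpha$ be nonregular. For infinitely many $r$ there are a prefix-closed set $P$ and a suffix-closed set $S$, each of $r$ words, with the following property. For some $n\ge r/(4|\Sigma|^4)$ there are distinct $u_1,\dots,u_n\in P$, distinct $v_1,\dots,v_n\in S$ and a word $y$ of length 4 such that*

$$K(i,j)=\mathbf 1[u_i\,y\,v_j\in\alpha]$$

*is invertible, and every entry of $K^{-1}$ has absolute value at most $r$.* (Proof: App. C.)

The surrogate carries $K^{-1}$ as one extra layer of transitions, which turns the language's comparison into a test of equality.

**Corollary 4.3 (a characterisation of regularity).** *Take $\varepsilon=\delta=h^{-10}$ and the access model of Theorem 4.1(a). A language is regular if and only if its count can be approximated with $o(h)$ steps. In that case $h^{o(1)}$ steps suffice.* (Proof: App. C.)

## 5 CONCLUSION

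To additive error, the horizonless count of an unambiguous grammar costs almost the same as one round of matrix products, and the horizon enters only through its logarithm. Improving the exponent for any nonregular constraint would improve triangle counting, in the sense of Theorem 4.1. These are asymptotic results in the arithmetic model. The subpolynomial factor is large, and we have not implemented the algorithm.

Two questions remain. The first is relative error with no lower bound on the nonzero entries of $\mathbf W$. This would reveal which entries are zero, so it includes pushdown reachability. The second is whether the bound of Theorem 3.1 can be reached without randomness.

## A PROOFS FOR SECTION 3

**Proof of Proposition 3.3.** The halving argument follows Esparza et al. (2010) and Etessami et al. (2012). The iterates of $F$ from 0 increase and stay below $Y$, so $W$ exists and $W\le Y$. Put $D=Y-W$. Nonnegative coefficients give $F(Y)\ge W+F'(W)D$, and hence

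$$F'(W)D\le D-\kappa^{-1}\mathbf 1,\qquad \kappa^{-1}\mathbf 1\le D\le\kappa\mathbf 1.$$

Let $0\le X\le W$ and $J=F'(X)\le F'(W)$. Then $\sum_kJ^k\mathbf 1\le\kappa D\le\kappa^2\mathbf 1$, which gives the value of $H$. Also $\|F(X)-X\|\le\kappa$.

Since $F$ is quadratic, $W-F(X)=\frac12(J+F'(W))(W-X)$. The exact Newton iterate $X^+=X+(I-J)^{-1}(F(X)-X)$ therefore satisfies

$$W-X^+=\tfrac12(I-J)^{-1}\big(F'(W)-J\big)(W-X).$$

Suppose $W-X\le cD$. As $(F'(W)-J)D\le(I-J)D$, we get $0\le W-X^+\le\frac c2D$. The computed iterate is nonnegative, at most $W$, and at least $X^+-2\zeta$. So one pass replaces $c$ by $c/2+2\zeta\kappa$. Initially $c=\kappa^2$ works. At the end $c\le\delta/(2\kappa)+4\zeta\kappa=\delta/\kappa$, so $W-X\le\delta$. □

**Proof of Theorem 3.1(a).** Let $\lambda=1+\varepsilon/4$, so that $\lambda^2(1-\varepsilon)\le1-\varepsilon/2$. Put

$$a=\Big(T+\sum_\gamma C_\gamma\Big)\mathbf 1,\qquad v=\mathbf 1-\lambda^2a,\qquad t=\frac{\varepsilon}{4m}.$$

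By equation 2, $v\ge R_\gamma\mathbf 1+\frac\varepsilon2\mathbf 1$ for every $\gamma$. Let $F_t$ be $F$ with $t$ added to every entry. If $X\ge0$ and $Xv\le\lambda\mathbf 1$, then

$$XR_\gamma Xv\le\lambda XR_\gamma\mathbf 1\le\lambda Xv\le\lambda^2\mathbf 1,
\qquad\text{so}\qquad
F_t(X)v\le v+\lambda^2a+tm\mathbf 1=\lambda\mathbf 1.$$

The iterates of $F_t$ from 0 thus have entries at most $2\lambda/\varepsilon\le3/\varepsilon$. Their limit $Y$ satisfies $F(Y)=Y-t$, so $F$ has slack $4m/\varepsilon$. Apply Propositions 3.2 and 3.3 with $N=m^2$, dividing the failure probability among the passes. Each evaluation of $F$, and each product with the Jacobian or its transpose, costs $p\,m^{\omega+o(1)}$. □

**Proof of Theorem 3.1(b).** Remove useless nonterminals, leaving at most $g$. Give each nonterminal $A$ an $h\times h$ unknown, with

$$F(X)_A=\sum_{A\to a}M_a+\sum_{A\to BC}X_BX_C.$$

The least fixed point $W_A$ sums $M_w$ over the derivation trees from $A$, where $w$ is the yield. By unambiguity $Z(\alpha)=f^\top W_{A_0}\mathbf e$ for the start symbol $A_0$, plus $f^\top\mathbf e$ if $\alpha$ contains the empty word.

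Let $t=\varepsilon/(2gh)$, and give each nonterminal the matrix whose entries all equal $t$. The iterates of $F_t$ then increase to the sum $Y_A$ over derivation trees of sentential forms.

A sentential form has at most one tree from $A$. To see this, extend two such trees by fixed terminal derivations at the nonterminal leaves and by a fixed context above $A$. The results coincide by unambiguity. In Chomsky normal form a nonterminal node is determined by its span, so the two original trees coincide too.

Hence $Y_A\le\sum_kM^k$, where $M$ is the sum of the matrices of all terminals and nonterminals. The rows of $M$ sum to at most $1-\varepsilon/2$, so $Y_A\le2/\varepsilon$ and $F$ has slack $2gh/\varepsilon$. Apply the two propositions with $N\le gh^2$ and accuracy $\delta/h$. Each evaluation or Jacobian product takes $O(g)$ matrix products. □

**Proof of Corollary 3.4.** Replace the $k+1$ copies of $\mathbf W$ in equation 3 one at a time. Each factor $\mathbf WR_\gamma$ or $\mathbf W\mathbf e_F$ has norm at most 1, can only decrease, and changes by at most $m\delta$ in norm. For the second claim, use $\widetilde{\mathbf W}\ge\max(0,1-\delta/w)\,\mathbf W$ in every factor. □

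## B THE LINEAR SOLVER: PROOF OF PROPOSITION 3.2

Here *cost $q$* means $q$ products with the given matrix and $O(Nq)$ other operations, and we assume $N\ge2$. Every randomised routine uses fresh randomness and may fail with probability $\xi$. Costs are polylogarithmic in $1/\xi$, so union bounds over calls do not change their form.

The first lemma combines precision sampling (Andoni et al., 2011) with the count-min sketch (Cormode & Muthukrishnan, 2005).

**Lemma B.1 (sparse rows from products).** *Let $Q\ge0$ have row sums at most 1, and let $0<\eta\le1/2$. Suppose we can multiply by a fixed matrix $\tilde Q$ with $\|\tilde Q-Q\|\le(\eta/N)^{c_0}$, for a large absolute constant $c_0$. At cost $\nu=\operatorname{poly}(\eta^{-1}\log(N/\xi))$ we can build a random matrix $S$ with at most $\nu$ nonzero entries per row and $\|S\|\le100/\eta$. For each fixed $v$, it satisfies $\|(S-Q)v\|\le\eta\|v\|$ with probability $1-\xi$.*

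*Proof.* Pad $N$ to a power of two, and set

$$B=\frac{100}\eta,\qquad u_0=\frac\eta{20N},\qquad\Lambda=B^2\Big(1+\ln\frac1{u_0}\Big),\qquad\theta=\frac\eta{160\Lambda}.$$

Let $\psi(x)=2(1-1/x)$ for $x\ge1$ and $\psi(x)=0$ otherwise. This function is nondecreasing and 2-Lipschitz, with values in $[0,2]$. For $U$ uniform on $(0,1)$ and $0\le x\le1$, we have $\mathbb E\,\psi(x/U)=x$.

*An ideal sample.* Draw independent uniform $U_t$ for $t\le N$, and put $z_t=1/\max(U_t,u_0)$. Fix a row $q$ of $Q$, and let $a_t=q_tz_t$ and $Y_t=\psi(a_t)$. Then

$$\|\mathbb EY-q\|_1\le2Nu_0=\eta/10,\qquad\mathbb E\|a\|_1\le\Lambda/B^2,\qquad\mathbb E\|Y\|_1^2\le3.$$

The last bound uses independence and $Y_t^2\le2Y_t$.

*Recovering it.* For each length, hash the dyadic intervals of that length independently into $\lceil2\Lambda/\theta\rceil$ buckets. Multiply $\tilde Q$ by $z$ restricted to the intervals of one bucket. For every row at once, this gives the sum of $a$ over the bucket within $\|\tilde Q-Q\|/u_0\le\theta$.

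Repeat the hashing $\lceil\log_2(2NB^2)\rceil$ times. Let $\hat a(I)$ be the least measured sum among the buckets containing the interval $I$, and let $a(I)$ be its true sum. If $\|a\|_1\le\Lambda$, collisions add more than $\theta$ with probability at most $1/2$ per repetition. So $|\hat a(I)-a(I)|\le2\theta$ for all $I$, except with probability $B^{-2}$.

For each row, descend the dyadic tree, keeping the intervals with $\hat a(I)\ge1/2$. Put $\hat Y_t=\psi(\hat a(\{t\}))$ at the kept leaves and 0 elsewhere. If some depth keeps more than $4\Lambda$ intervals, or if $\|\hat Y\|_1>B$, stop and set $\hat Y=0$.

*The bias.* Call the trial good for this row if $\|a\|_1\le\Lambda$, all estimates are within $2\theta$, and $\|Y\|_1\le B-1$. It is bad with probability at most $6/B^2$. In a good trial each kept interval has $a(I)\ge1/4$, and every $t$ with $a_t\ge1$ is kept. So the descent does not stop early, and $\|\hat Y-Y\|_1\le16\Lambda\theta=\eta/10$.

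By Cauchy–Schwarz, bad trials add at most $6/B+\sqrt{18}/B$ to $\mathbb E\|\hat Y-Y\|_1$. Hence $\|\mathbb E\hat Y-q\|_1\le\eta/2$. Let $S$ average the rows $\hat Y$ over $O(B^2\eta^{-2}\log(N/\xi))$ independent trials. Hoeffding's inequality and a union bound over the rows finish the proof. □

**Lemma B.2 (polynomial horizons).** *Let $J\ge0$ have row sums at most $1-1/H$, with $H\ge N$. Then $(I-J)^{-1}b$ can be found within $\delta\|b\|$ at cost $H^{o(1)}\operatorname{polylog}(1/\delta\xi)$.*

*Proof.* Let $d=\lceil\sqrt{\log_2H}\rceil$ and $k=2^d$, so that $k^d\ge H$. Put $P=J/(1-k^{-d})$ and

$$P_i=k^{-i}P\big(I-(1-k^{-i})P\big)^{-1},\qquad G_i=I-(1-1/k)P_i.$$

Each $P_i$ is a convex combination of powers of $P$, so it is nonnegative with row sums at most 1. Substitution gives

$$P_{i+1}=\tfrac1kG_i^{-1}P_i,\qquad G_i^{-1}=I+(k-1)P_{i+1},\qquad(I-J)^{-1}=I+(k^d-1)P_d.$$

We build linear maps $A_i$ with small errors $\zeta_i=\|A_i-P_i\|$, starting from $A_0=P$. The number $R$ of repetitions is fixed below.

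*One level.* Given $A_i$, the matrix $\sum_{j=1}^{\ell}\frac1k(1-\frac1k)^{j-1}A_i^j$ is within $e^{-\ell/k}+(1+\zeta_i)^\ell-1$ of $P_{i+1}$. Use it in Lemma B.1, with $\ell=O(k\log(kN))$ and $\eta=1/(4k)$, to draw independent samples $S_1,\dots,S_R$ of $P_{i+1}$. These are drawn once and stored. Let $V_r=I+(k-1)S_r$, so $\|V_r\|\le400k^2$. Define $A_{i+1}v=x_R$, where $x_0=0$ and

$$x_r=x_{r-1}+V_r\Big(A_i\big(\tfrac1kv+(1-\tfrac1k)x_{r-1}\big)-x_{r-1}\Big).$$

*Its error.* Put $E_r=I-V_rG_i=(k-1)(P_{i+1}-S_r)G_i$. Since $\|G_i\|\le2$, the matrix $E_r$ halves the norm of any fixed vector, except with the failure probability of Lemma B.1. Given the earlier levels, the $E_r$ are independent. Apply the halving to the images of the $N$ unit vectors under every run of consecutive factors. A union bound over at most $NR^2$ events gives

$$\|E_r\cdots E_{j+1}\|\le N2^{j-r}\qquad(0\le j\le r\le R).$$

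This bounds operator norms, so it holds for all later inputs.

Let $\|v\|\le1$ and $e_r=P_{i+1}v-x_r$. Then $e_r=E_re_{r-1}+g_r$, where $\|g_r\|\le400k^2\zeta_i\max(1,\|x_{r-1}\|)$. Provided $2400k^2N^2\zeta_i\le1$, induction on $r$ gives

$$\|x_r\|\le3N,\qquad\|e_r\|\le N2^{-r}+2400k^2N^2\zeta_i.$$

Thus $\zeta_i\le(2401k^2N^2)^i\,2^{-R}$. For any constant $c$, some $R=O(d\log(kN))$ makes $\zeta_i\le(kN)^{-cd}$ for all $i\le d$. A large $c$ meets the proviso, meets the accuracy that Lemma B.1 requires, and gives $2k^d\zeta_d\le1/2$.

*The solve.* The map $V=I+(k^d-1)A_d$ satisfies $\|I-V(I-J)\|\le1/2$. So $O(\log(H/\delta))$ updates $x\leftarrow x+V(b-(I-J)x)$ suffice. Applying $A_{i+1}$ takes $R$ applications of $A_i$ and $R$ sparse products. Building a level takes $R\nu\ell$ applications of $A_i$. The bound follows because $k$ and $R^d=\exp(O(\sqrt{\log H}\log\log H))$ are both $H^{o(1)}$. □

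**Balanced matrices.** Call $M$ *balanced* if its off-diagonal entries are at most 0 and its row and column sums are at least 0. Its graph has an edge $u\to v$ of weight $w_{uv}=-M(u,v)$ for $u\ne v$. It also has a *ground* vertex 0, with $w_{u0}$ the sum of row $u$ and $w_{0u}$ the sum of column $u$. Every vertex then has equal incoming and outgoing weight.

Extend vectors by $x_0=0$, and write $(Lx)_u=\sum_vw_{uv}(x_u-x_v)$. Away from the ground $Lx$ equals $Mx$, and the entries of $Lx$ sum to zero.

**Lemma B.3 (flows).** *If $M$ is balanced, then $w_{uv}|x_u-x_v|\le2\|Mx\|_1$ for every edge and every $x$.*

*Proof.* Let $\phi_a=|x_a-x_u|$ and $\sigma_a=\operatorname{sign}(x_a-x_u)$, with $\operatorname{sign}0=0$. Equal incoming and outgoing weights give

$$\sum_{a,b}w_{ab}\big[\phi_b-\phi_a-\sigma_a(x_b-x_a)\big]=\sum_a\sigma_a(Lx)_a\le2\|Mx\|_1.$$

Every bracket is nonnegative by convexity, and the one for $(u,v)$ equals $|x_v-x_u|$. □

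**Lemma B.4 (arbitrary horizons).** *Let $M$ be balanced, with row and column sums at least 1 and diagonal entries at most $U$. Then $M^{-1}b$ can be found within $\delta\|b\|$ at cost $N^{o(1)}\operatorname{polylog}(U/\delta\xi)$.*

*Proof.* Let $n=N+1$. We first build partitions $\mathcal P_j$ of the $n$ vertices, for $j\ge0$, which coarsen as $j$ decreases and satisfy two properties.

- **(P1)** Every edge between different classes has weight below $2^j$.
- **(P2)** Any two vertices of a class are joined by a path of edges of weight at least $2^j/(400n^5)$, ignoring direction.

For $2^j>U$ take singletons. By (P1), $\mathcal P_0$ will have a single class.

Let the columns of $C_j$ be the indicators of the classes of $\mathcal P_j$ that avoid the ground. Then $M_j=C_j^\top MC_j$ is the balanced matrix of the contracted graph, and its diagonal is at most $n^22^j$. Suppose $\mu\ge2^j/n^{O(1)}$. The matrix $I-(M_j+\mu I)/(n^22^j+\mu)$ is then nonnegative with row sums at most $1-n^{-O(1)}$. So Lemma B.2 solves systems in $M_j+\mu I$ within the claimed cost.

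*From $\mathcal P_j$ to $\mathcal P_{j-1}$.* Let $\mu=2^j/(200n^3)$ and $G=\mu(M_j+\mu I)^{-1}$. Draw $g$ with independent entries uniform on $[0,1]$, and compute $y=Gg$ within $1/(200n^2)$. Give the ground class the value 0 and a zero row of $G$. Sort the computed values, and split them at gaps larger than $3/(100n^2)$.

If an edge of weight at least $2^{j-1}$ joins two classes, their true values differ by at most $2\mu n/2^{j-1}=1/(50n^2)$, by Lemma B.3. Such classes are never split.

Now let classes $A$ and $B$ lie in different components of the graph of edges of weight at least $2^{j-1}/(400n^5)$. These components are unions of classes, by (P2). We may assume that the component of $A$ avoids the ground, and we write $\chi$ for its indicator on classes. Then $\|M_j\chi\|\le\mu/4$, so

$$\|G\chi-\chi\|=\|(M_j+\mu I)^{-1}M_j\chi\|\le1/4.$$

Rows $A$ and $B$ of $G$ therefore differ by at least $1/(2n)$ in some entry, and $y_A-y_B$ has density at most $2n$. If $A$ and $B$ are not split, then $|y_A-y_B|\le3/(100n)$, which has probability below $1/2$. Repeat $O(\log(n/\xi))$ times and take the common refinement of the results. This gives (P1) and (P2) for $j-1$.

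*A norm for residuals.* When classes of $\mathcal P_{j+1}$ merge in $\mathcal P_j$, connect them by auxiliary edges of *level* $j$, without creating cycles. The result is a spanning tree, which we root at the ground. For a tree edge $a$ of level $j(a)$, let $A_a$ be the set of vertices below it. This set is a union of classes of $\mathcal P_i$ for every $i>j(a)$.

Let $d_a$ be the indicator of the lower endpoint of $a$ minus that of the upper one, with the ground coordinate dropped. Every $\rho\in\mathbb R^N$ equals $\sum_a\rho(A_a)d_a$, where $\rho(A)$ is the sum of $\rho$ over $A$. Define

$$\|\rho\|_*=\max_a2^{-j(a)/2}|\rho(A_a)|.$$

This norm is within a factor $\operatorname{poly}(nU)$ of $\|\rho\|$, and $\|M^{-1}\|\le1$. It therefore suffices, given $\|\rho\|_*\le1$, to find $x$ with $\|\rho-Mx\|_*\le1/2$. Rescaling and repeating $O(\log(nU/\delta))$ times then proves the lemma.

*One window for each level.* Let $\rho_j=\sum_{j(a)=j}\rho(A_a)d_a$, so $\|\rho_j\|_1\le2n2^{j/2}$. For an integer $t=O(\log n)$ fixed below, put

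$$y=(M_{j+t}+2^{j-t}I)^{-1}C_{j+t}^\top\rho_j,\qquad x^{(j)}=C_{j+t}\,y.$$

To bound $y$, first replace $\rho_j$ by a single $d_a$ of level $j$. The graph of the shifted, contracted matrix is strongly connected. In that graph $Ly$ is $+1$ at the class of one endpoint, $-1$ at the class of the other, and zero at all remaining classes, including the ground class if it is one of them. By the maximum principle the extreme values of $y$ occur at those two classes, and 0 lies between them. Lemma B.3 along the path from (P2) bounds their difference by $1600n^62^{-j}$. By linearity, the actual solution has $\|y\|\le1600n^72^{-j/2}$.

Now evaluate the residual $\rho_j-Mx^{(j)}$ on the set $A=A_a$ of a tree edge of level $i$.

- If $i\ge j+t$, then $\rho_j(A)=0$. Lemma B.3, applied in the contracted graph, gives $|(Mx^{(j)})(A)|\le4n^32^{j/2}$.
- If $j-t\le i<j+t$, then $A$ is a union of classes of $\mathcal P_{j+t}$. The residual is $2^{j-t}$ times the sum of $y$ over them, so its size is at most $1600n^82^{j/2-t}$.
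- If $i<j-t$, then $\rho_j(A)=0$. Balance gives $(Mx)(A)=\sum_{u\in A,\,v\notin A}(w_{vu}x_u-w_{uv}x_v)$ for every $x$. These weights are below $2^{i+1}$ by (P1), so the size is at most $3200n^92^{i-j/2}$.

Each bound is at most $3200n^92^{-t/2}\cdot2^{i/2}$. At most $n$ levels occur, so $x=\sum_jx^{(j)}$ has $\|\rho-Mx\|_*\le3200n^{10}2^{-t/2}$. Choose $t$ to make this at most $1/4$. Solving each of the $O(1+\log U)$ windows to accuracy $(nU)^{-O(1)}$ adds at most another $1/4$. □

**Proof of Proposition 3.2.** Write $G_\gamma=(I-\gamma J)^{-1}$ for $0\le\gamma\le1$. The matrices $J$ and $G_\gamma$ and their transposes have norm at most $H$.

Suppose we know $r$ and $l$ within $1/(1+H)$ of $2G_\gamma\mathbf 1$ and $2G_\gamma^\top\mathbf 1$. Then $(I-\gamma J)r\ge\mathbf 1$ and $(I-\gamma J)^\top l\ge\mathbf 1$, and both vectors have entries in $[1,3H]$. So

$$\operatorname{diag}(l)\,(I-\gamma J)\operatorname{diag}(r)$$

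and its transpose satisfy Lemma B.4 with $U=9H^2$. We can therefore apply $G_\gamma$ and $G_\gamma^\top$ to any accuracy, directly from products with $J$ and $J^\top$.

For $\gamma'>\gamma$, the vector $G_{\gamma'}b$ is the fixed point of

$$x\leftarrow G_\gamma\big(b+(\gamma'-\gamma)Jx\big),$$

whose linear part is $Q=(\gamma'-\gamma)G_\gamma J\ge0$. Take $\gamma'=(1+\gamma)/2$. The vector $v=G_1\mathbf 1$ has entries in $[1,H]$ and satisfies $(1-\gamma)Jv\le(I-\gamma J)v$. Hence $Qv\le v/2$ and $\|Q^k\|\le H2^{-k}$. The iteration converges in logarithmically many steps, and errors in the inner solves accumulate by a factor of at most $2H$. The same holds for the transpose. This gives $r$ and $l$ for $\gamma'$, after which the old scaling is discarded.

Start at $\gamma=0$ with $r=l=2\cdot\mathbf 1$. After $O(\log H)$ stages, $1-\gamma\le1/(2H^2)$. Now take $\gamma'=1$. Then $\|Q\|\le1/2$, and the same iteration finds $(I-J)^{-1}b$. In total we call Lemma B.4 $\operatorname{polylog}(H/\delta)$ times. □

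## C PROOFS FOR SECTION 4

**Proof of Lemma 4.2.** Let $\chi$ be the indicator of $\alpha$. Call $(P,S)$ *good* if $P$ is prefix-closed, $S$ is suffix-closed, both are finite and nonempty, and the matrix $H(u,v)=\chi(uv)$ on $P\times S$ is square and invertible. The prefixes and suffixes of a shortest word of $\alpha$ form a good pair, because their matrix is triangular with unit diagonal after reordering.

*Every good pair extends to a larger one.* We use the weighted automaton of a Hankel block (Carlyle & Paz, 1971; Beimel et al., 2000). The extension is a many-letter analogue of the length change in the Berlekamp–Massey algorithm (Massey, 1969).

Let $H_a(u,v)=\chi(uav)$ and $\mu(a)=H_aH^{-1}$, and extend $\mu$ to words by multiplication. Write $\mathbf 1_u$ for the unit vector of a word $u$, and $\mathbf 1_\circ$ for that of the empty word. Define

$$\varphi(w)=\mathbf 1_\circ^\top\mu(w)H\mathbf 1_\circ.$$

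Induction on length, using the closure properties, gives $\mathbf 1_\circ^\top\mu(u)=\mathbf 1_u^\top$ for $u\in P$ and $\mu(v)H\mathbf 1_\circ=H\mathbf 1_v$ for $v\in S$. So $\varphi$ agrees with $\chi$ on $PS$ and on $P\Sigma S$.

The matrix $\varphi(uv)$, indexed by all words, has rank at most $|P|$. A 0/1 matrix of finite rank has finitely many distinct rows. So $\varphi=\chi$ would make $\alpha$ regular, by the Myhill–Nerode theorem, and hence $\Delta=\chi-\varphi$ is not zero. Choose $u\in P$, $v\in S$ and a word $w$ with $\Delta(uwv)\ne0$, with $\ell=|w|$ as small as possible. Then $\ell\ge2$.

For $1\le i,j<\ell$, add to $P$ the word $u$ followed by the first $i$ letters of $w$, and add to $S$ the last $j$ letters of $w$ followed by $v$. Both closure properties persist. By minimality of $\ell$, the matrix of $\Delta$ vanishes on every old row and every old column. On the new block it vanishes for $i+j<\ell$ and equals $\Delta(uwv)$ for $i+j=\ell$, so that block is invertible.

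The enlarged matrix of $\varphi$ has rank at most that of $H$, so the Schur complement of $H$ in it is zero. The Schur complement of $H$ in the enlarged matrix of $\chi$ is therefore the new block of $\Delta$. So the enlarged matrix is invertible. In particular the added words are new, and the larger pair is good.

*A stable block.* Take a good pair of size $r$, large enough that half the words of $P$ have length at least 4. Some word $y$ of length 4 ends $r'\ge r/(2|\Sigma|^4)$ of them. Their rows form a 0/1 matrix of rank $r'$. Let $D_j$ be the largest absolute value of a $j\times j$ minor of this matrix, with $D_0=1$. The minors are integers, so $1\le D_j\le j!\le r^j$ for $j\le r'$. With $b=\lfloor r'/2\rfloor$,

$$\prod_{j=b+1}^{r'}\frac{D_{j-1}}{D_j}=\frac{D_b}{D_{r'}}\le r^b.$$

There are at least $b$ factors, so $D_{n-1}/D_n\le r$ for some $n>r'/2$. Let $K$ be a submatrix attaining $D_n$. Its rows are words $u_iy$, with $u_i\in P$ by prefix closure. Cramer's rule bounds the entries of $K^{-1}$ by $r$. □

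**A surrogate that evaluates a product.** Take the objects of Lemma 4.2, with $y=y_1y_2y_3y_4$, and any matrices $A_1,\dots,A_4\in[0,1]^{n\times n}$. The surrogate has $h=2r+3n$ states: a copy of $P$, three layers of $n$ states, and a copy of $S$. We call $v_j\in S$ state $j$ of layer 4. Let $c(u)$ count the words of $P$ that have $u$ as a prefix. The surrogate starts at the empty word of $P$ and moves as follows.

- From $u\in P$ it emits $a$ and moves to $ua\in P$ with probability $c(ua)/c(u)$. Thus $u$ is visited with probability $c(u)/r$, and these moves leave mass $1/c(u)$ unused.
- From $u_i$ it also emits $y_1$ and moves to state $j$ of layer 1, with probability $A_1(i,j)/(2n\,c(u_i))$.
- For $\ell=2,3,4$, from state $i$ of layer $\ell-1$ it emits $y_\ell$ and moves to state $j$ of layer $\ell$, with probability $A_\ell(i,j)/(2n)$.
- From $av\in S$ it emits $a$ and moves to $v$, with probability $1-\varepsilon$.

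All other mass ends the string, so every state ends with probability at least $\varepsilon=h^{-10}$. Words of $S$ have length below $r$, so a run that enters $v_j$ spells it completely except with probability at most $r\varepsilon$. With $\langle\cdot,\cdot\rangle$ the entrywise inner product,

$$\Big|Z(\alpha)-Z_{\rm early}-\frac{\langle K,A_1A_2A_3A_4\rangle}{16\,r\,n^4}\Big|\le r\varepsilon,$$

where $Z_{\rm early}$ is the probability of ending in $\alpha$ before entering $S$.

The early term is easy to compute. The probability of ending at $u\in P$ depends on the matrices only through $A_1\mathbf 1$. The probability of leaving from $u_i$ and ending in layer $\ell\le3$ is entry $i$ of

$$\frac1{r(2n)^\ell}\,A_1\cdots A_\ell\Big(\mathbf 1-\frac{A_{\ell+1}\mathbf 1}{2n}\Big),$$

and the emitted string is then $u_iy_1\cdots y_\ell$. Given the membership bits of these $O(r)$ strings, $Z_{\rm early}$ takes $O(n^2)$ operations. Since $n\le r\le h$, an approximation of $Z(\alpha)$ within $\delta=h^{-10}$ yields

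$$\langle K,A_1A_2A_3A_4\rangle\quad\text{within }32\,r^{-4}. \tag{4}$$

**Proof of Theorem 4.1(a).** We use the standard Gaussian conditioning argument (cf. Simchowitz et al., 2018). Let $A_2=A_3=A_4=I$ and $A_1(i,j)=\frac12+G(i,j)/n$, where $G$ has independent standard normal entries. These entries of $A_1$ lie in $[0,1]$ with probability $1-o(1)$. The vector $G\mathbf 1$ determines $\mathbf e$ and $Z_{\rm early}$, and one product with $G$ or $G^\top$ simulates any step. An algorithm with at most $n-2$ steps therefore sees at most $n-1$ such products.

Each product reveals linear functionals of $G$ chosen from the earlier answers. So, given all the answers, $G$ is distributed as a known matrix plus $\Pi G'\Pi'$. Here $G'$ is a fresh Gaussian matrix, and $\Pi,\Pi'$ project orthogonally away from the left and right query vectors.

The conditional standard deviation of $\langle K,G\rangle$ is the Frobenius norm of $\Pi K\Pi'$. Since $K-\Pi K\Pi'$ has rank below $n$, this norm is at least the least singular value of $K$, which is at least $1/(nr)$. Hence $\langle K,A_1\rangle$ is conditionally Gaussian with standard deviation at least $r^{-3}$. Any estimate meets equation 4 with probability $O(1/r)$. For large $r$ this contradicts a success probability of $2/3-o(1)$. □

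**Proof of Theorem 4.1(b).** Let $A_1=A_2=A_3=A$ be the adjacency matrix of the graph. Let $A_4$ be first the positive and then the negative part of $K^{-\top}/r$. Both have entries in $[0,1]$. The two inner products in equation 4 differ by

$$\tfrac1r\langle K,A^3K^{-\top}\rangle=\tfrac1r\operatorname{tr}(A^3).$$

We thus obtain $\operatorname{tr}(A^3)$, which is six times the number of triangles, within $64r^{-3}$. For large $r$, rounding gives it exactly. The constants used are the two trees, $K^{-1}$ and the membership bits. □

**Proof of Corollary 4.3.** For a nonregular language apply Theorem 4.1(a). For a regular language fix a deterministic finite automaton with $s$ states. The count is an average of entries of $(I-T)^{-1}\mathbf e_F$, and the entries of $(I-T)^{-1}$ sum to at most $hs/\varepsilon$. A product with $T$ or $T^\top$ takes at most $s|\Sigma|$ steps. Proposition 3.2 therefore uses $h^{o(1)}$ steps. □
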